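# A SHORT PROOF OF THE LIESEN–TICHÝ BOUNDS ON MR AND CG CONVERGENCE FOR TRIDIAGONAL TOEPLITZ MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=\mathrm{tridiag}(-1,2(1+\delta),-1)$ have order $n\ge2$, with $\delta\ge0$. Liesen and Tichý [*Electron. Trans. Numer. Anal.*, 20 (2005), pp. 180–197] bounded the relative residual norm of the minimal residual (MR) method in step $n-1$, both for a worst-case and for an unbiased initial residual. We give a short, self-contained proof of their theorem. Two polynomial identities, each checked at the interpolation nodes, give both quantities exactly. In particular, the worst-case value is $1/U_{n-1}(1+\delta)$, where $U_j$ is the Chebyshev polynomial of the second kind, and the unbiased value is more than $\sqrt{2/3}$ times as large. The corresponding bounds for the conjugate gradient (CG) method follow as corollaries.

**Key words.** minimal residual method, conjugate gradient method, worst-case convergence, tridiagonal Toeplitz matrices, Lagrange interpolation

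**AMS subject classifications.** 65F10, 41A05

## 1. Introduction

Consider a linear system $Ax=b$ with a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$, $n\ge2$. Let $e_0\neq0$ be the error of an initial guess and $r_0=Ae_0$ its residual. Write $\pi_i$ for the real polynomials $p$ with $\deg p\le i$ and $p(0)=1$. In exact arithmetic the MR and CG methods terminate after at most $n$ steps. Their progress after $n-1$ steps is measured by

$$
M(r_0)\equiv\min_{p\in\pi_{n-1}}\frac{\|p(A)r_0\|}{\|r_0\|}\quad\text{(MR)},\qquad
C(e_0)\equiv\min_{p\in\pi_{n-1}}\frac{\|p(A)e_0\|_A}{\|e_0\|_A}\quad\text{(CG)},
$$

where $\|\cdot\|$ is the Euclidean norm and $\|y\|_A=\|A^{1/2}y\|$. Since $C(e_0)=M(A^{1/2}e_0)$, the two methods have the same *worst-case* value $M^w\equiv\max_{r_0\ne0}M(r_0)$. It is natural to compare it with $M^u\equiv M(r_0^u)$, where the *unbiased* residual $r_0^u$ has all coordinates equal to one in an orthonormal eigenbasis of $A$.

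Liesen and Tichý [6] made this comparison for $A=\mathrm{tridiag}(-1,2(1+\delta),-1)$, $\delta\ge0$, the finite difference matrix of a one-dimensional reaction-diffusion problem. Their main theorem [6, Theorem 3.3] states that

$$
\frac13\,\frac{2+\delta}{U_n(1+\delta)}<M^u<M^w\le3\,\frac{2+\delta}{U_n(1+\delta)},\tag{1.1}
$$

and that, for $\delta=0$,

$$
\frac1n\sqrt{\frac23}<\sqrt{\frac2{3n^2-n}}=M^u<M^w=\frac1n.\tag{1.2}
$$

The proof in [6] starts from formulas of [5], which express $M^w$ and $M^u$ through the sum and the sum of squares of certain Lagrange factors $L_k$. Each $L_k$ is evaluated by a trigonometric product identity, whose proof takes up an appendix. The factors are then estimated term by term, the resulting trigonometric sums are evaluated, and the case $\delta=0$ is computed separately.

We keep the starting point, which we prove again in a few lines, and replace the rest. Both sums are *polynomials in $\delta$*, so they can be identified by interpolation. The proof of (1.1)–(1.2) then needs no evaluation of the individual $L_k$, no trigonometric sum or product, and no case distinction. It also gives exact values for every $\delta\ge0$.

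The tools are classical. The formula for the worst case in terms of the $L_k$ goes back to Greenbaum [3]. The sum of their absolute values is a value of a Lebesgue function, and its evaluation by alternating signs is a standard device; see the survey [1]. The study of sums of squares of Lagrange basis polynomials, and the use of Hermite interpolation for it, are due to Fejér [2]. We therefore claim no priority for the identities in Lemma 3.1, and the contribution here is the proof that they make possible. Exact convergence curves for special initial vectors and $\delta=0$ were obtained in [8]. Li [4] gives further bounds and exact residual formulas for tridiagonal Toeplitz systems in terms of Chebyshev polynomials; we have not been able to compare our closed forms with that paper.

Section 2 derives the general formulas. The proof of (1.1)–(1.2) is completed in Sections 3.1 and 3.2. Sections 3.3 and 4 deduce the results of [6] on CG in step $n-1$, and Section 5 concludes.

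## 2. Formulas for step $n-1$

Let $A$ have eigenvalues $0<\lambda_1<\dots<\lambda_n$ and orthonormal eigenvectors $q_1,\dots,q_n$. Write $r_0=\sum_k\varrho_kq_k$, and define

$$
L_k\equiv\prod_{j\ne k}\frac{\lambda_j}{|\lambda_j-\lambda_k|}=(-1)^{k+1}\prod_{j\neq k}\frac{\lambda_j}{\lambda_j-\lambda_k}.\tag{2.1}
$$

The following lemma is the case of [5, Theorems 2.1 and 3.1] that we need.

**LEMMA 2.1.** *If some $\varrho_k$ vanishes, then $M(r_0)=0$. Otherwise*

$$
M(r_0)^{-2}=\Big(\sum_{k=1}^n\varrho_k^2\Big)\Big(\sum_{k=1}^n\frac{L_k^2}{\varrho_k^2}\Big).\tag{2.2}
$$

*Consequently,*

$$
M^w=\Big(\sum_{k=1}^nL_k\Big)^{-1},\qquad M^u=\Big(n\sum_{k=1}^nL_k^2\Big)^{-1/2},\tag{2.3}
$$

*and $M(r_0)=M^w$ if and only if the $\varrho_k^2$ are proportional to the $L_k$.*

*Proof.* By Lagrange interpolation, real numbers $y_1,\dots,y_n$ are the values $p(\lambda_k)$ of some $p\in\pi_{n-1}$ if and only if $\sum_k(-1)^{k+1}L_ky_k=1$. We must minimize $\|p(A)r_0\|^2=\sum_k\varrho_k^2y_k^2$ under this one constraint. If $\varrho_j=0$, take $y_k=0$ for all $k\ne j$. If no $\varrho_k$ vanishes, Cauchy's inequality and its equality case give the minimum $(\sum_kL_k^2/\varrho_k^2)^{-1}$, which proves (2.2). By Cauchy's inequality again, the right hand side of (2.2) is at least $(\sum_kL_k)^2$, with equality exactly when the $\varrho_k^2$ are proportional to the $L_k$. Setting all $\varrho_k=1$ gives $M^u$. □

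## 3. Tridiagonal Toeplitz matrices

From now on

$$
A=\mathrm{tridiag}(-1,2t,-1)\in\mathbb R^{n\times n},\qquad t\equiv1+\delta\ge1,\qquad n\ge2.\tag{3.1}
$$

With $\theta_k\equiv k\pi/(n+1)$ and $\omega_k\equiv\cos\theta_k$, the well-known eigenpairs are

$$
\lambda_k=2(t-\omega_k),\qquad q_k=\sqrt{\tfrac2{n+1}}\,[\sin\theta_k,\sin2\theta_k,\dots,\sin n\theta_k]^T.
$$

Let $\ell_1,\dots,\ell_n$ be the Lagrange basis polynomials for the nodes $\omega_1,\dots,\omega_n$. Then (2.1) reads

$$
L_k=(-1)^{k+1}\prod_{j\ne k}\frac{t-\omega_j}{\omega_k-\omega_j}=(-1)^{k+1}\ell_k(t).\tag{3.2}
$$

### 3.1. Interpolation at the zeros of $U_n$

The polynomial $U_j$ of degree $j$ is defined by $\sin\theta\;U_j(\cos\theta)=\sin(j+1)\theta$, so the $\omega_k$ are the zeros of $U_n$. We use the textbook facts [7] that $U_j(1)=j+1$, that $U_{j+1}=2zU_j-U_{j-1}$ with $U_0=1$ and $U_1=2z$, and that

$$
(1-z^2)U_n''-3zU_n'+n(n+2)U_n=0.\tag{3.3}
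$$

Differentiating the definition gives

$$
\sin^2\theta\;U_j'(\cos\theta)=\cos\theta\;U_j(\cos\theta)-(j+1)\cos(j+1)\theta.\tag{3.4}
$$

Since $n\theta_k=k\pi-\theta_k$, the definition and (3.4) with $j=n-1$ yield

$$
U_{n-1}(\omega_k)=(-1)^{k+1},\qquad U_{n-1}'(\omega_k)=(-1)^{k+1}\frac{(n+1)\,\omega_k}{1-\omega_k^2}.\tag{3.5}
$$

**LEMMA 3.1.** *For all $z$,*

$$
\sum_{k=1}^n(-1)^{k+1}\ell_k(z)=U_{n-1}(z),\qquad
\sum_{k=1}^n\ell_k(z)^2=\frac{3U_{n-1}(z)^2+2n-1}{2(n+1)}.
$$

*Proof.* In the first identity both sides have degree at most $n-1$, and by (3.5) they agree at the $n$ nodes.

In the second identity both sides have degree at most $2n-2$, so it suffices to compare values and first derivatives at the nodes. At $\omega_k$ both sides equal one. By (3.5), the right hand side has derivative $3\omega_k/(1-\omega_k^2)$ there. The left hand side has derivative

$$
2\ell_k'(\omega_k)=\frac{U_n''(\omega_k)}{U_n'(\omega_k)}=\frac{3\omega_k}{1-\omega_k^2}.
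$$

Here the first equality comes from differentiating

$$
U_n(z)=U_n'(\omega_k)\,(z-\omega_k)\,\ell_k(z)\tag{3.6}
$$

twice, and the second from (3.3). □

### 3.2. The worst-case and the unbiased MR residual

We can now prove the main theorem in a sharper form.

**THEOREM 3.2.** *For the matrix (3.1), let $V\equiv U_{n-1}(1+\delta)$. Then*

$$
M^w=\frac1V,\qquad M^u=\left(\frac{2(n+1)}{n\,(3V^2+2n-1)}\right)^{1/2}.\tag{3.7}
$$

*Moreover,*

$$
\frac1{\sqrt6}\,\frac{2+\delta}{U_n(1+\delta)}<\sqrt{\frac23}\,M^w<M^u<M^w<2\,\frac{2+\delta}{U_n(1+\delta)}.\tag{3.8}
$$

*In particular, (1.1) holds, and (1.2) holds for $\delta=0$.*

*Proof.* Inserting (3.2) and Lemma 3.1 into (2.3) gives (3.7).

All zeros of $U_{n-1}$ lie in $(-1,1)$, so $V\ge U_{n-1}(1)=n$, and hence $0<(2n-1)/V^2<3/n$. Therefore

$$
1\le\frac{3n}{2(n+1)}<\Big(\frac{M^w}{M^u}\Big)^2=\frac n{2(n+1)}\Big(3+\frac{2n-1}{V^2}\Big)<\frac32,\tag{3.9}
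$$

which proves the two inner inequalities in (3.8).

The ratios $s_j\equiv U_j(t)/U_{j-1}(t)$ satisfy $s_1=2t$ and $s_{j+1}=2t-1/s_j$. Since $t\geq1$, induction gives $t<s_j\le2t$. Thus $M^w\,U_n(t)=s_n$ lies strictly between $(2+\delta)/2$ and $2(2+\delta)$, which proves the two outer inequalities.

Clearly (3.8) implies (1.1). For $\delta=0$ we have $V=n$ and $3n^2+2n-1=(3n-1)(n+1)$, so (3.7) and (3.8) give (1.2). □

By (3.9), $M^u/M^w\to\sqrt{2/3}$ as $n\to\infty$, uniformly in $\delta\ge0$. The constant $\sqrt{2/3}$ in (3.8) is therefore the best one that is independent of $n$, for each $\delta$.

**REMARK 3.3.** Suppose that $i\ge1$ and that $i+2$ divides $n+1$. Then the eigenvalues of the matrix (3.1) of order $i+1$ are among those of $A$. Restricting $r_0$ to the corresponding eigenvectors shows that the worst-case value in step $i$ is at least $1/U_i(1+\delta)$. Together with (3.8), this gives [6, Corollary 3.4].

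### 3.3. Worst-case data and bounds for CG

By (3.4) with $j=n$, we have $|U_n'(\omega_k)|=(n+1)/\sin^2\theta_k$. Hence (3.6) at $z=t$ gives

$$
\lambda_kL_k=\frac{2\,U_n(t)}{n+1}\,\sin^2\theta_k.\tag{3.10}
$$

This identifies the worst-case right hand sides found in [6, Section 3.2].

**COROLLARY 3.4.** *For the matrix (3.1), $C(e_0)=M^w$ if and only if the squared coordinates $\varrho_k^2$ of $r_0=Ae_0$ are proportional to $\sin^2\theta_k$. This holds when $r_0$ is a nonzero multiple of the first or the last unit vector.*

*Proof.* The vector $A^{1/2}e_0$ has coordinates $\lambda_k^{-1/2}\varrho_k$, so the criterion follows from Lemma 2.1 and (3.10). The first and last entries of $q_k$ both have modulus $\sqrt{2/(n+1)}\,\sin\theta_k$. □

Now let $C^u\equiv C(A^{-1}r_0^u)$ be the CG quantity for the unbiased initial residual. The next corollary gives the bounds of [6, Theorem 3.5].

**COROLLARY 3.5.** *For the matrix (3.1),*

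$$
\frac13\,\frac{\delta}{U_n(1+\delta)}<C^u<3\,\frac{2+\delta}{U_n(1+\delta)}.\tag{3.11}
$$

*If $0\le\delta<1/4$, then also*

$$
C^u>\frac13\,\frac{2+\delta}{n^{1/2}\,U_n(1+\delta)}.\tag{3.12}
$$

*Proof.* The upper bound follows from $C^u\le M^w$ and (3.8). For the lower bounds, apply (2.2) with the coordinates $\lambda_k^{-1/2}$, and use $\lambda_k<2(2+\delta)$ and (2.3):

$$
(C^u)^{-2}=\Big(\sum_{k=1}^n\lambda_kL_k^2\Big)\Big(\sum_{k=1}^n\frac1{\lambda_k}\Big)<(M^u)^{-2}\,K,\qquad K\equiv\frac{2(2+\delta)}n\sum_{k=1}^n\frac1{\lambda_k}.\tag{3.13}
$$

For $\delta>0$, the bound $\lambda_k>2\delta$ gives $K<(2+\delta)/\delta$. Hence $C^u>M^u\delta/(2+\delta)$, and the lower bound in (3.11) follows from (1.1). For $\delta=0$ that bound only says $C^u>0$, which is clear from (3.13).

Next, logarithmic differentiation of $U_n$ and (3.3) at $z=1$ give

$$
\sum_{k=1}^n\frac1{\lambda_k}\le\sum_{k=1}^n\frac1{2(1-\omega_k)}=\frac{U_n'(1)}{2U_n(1)}=\frac{n(n+2)}6,\tag{3.14}
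$$

with equality for $\delta=0$. If $\delta<1/4$, it follows that $K<\frac34(n+2)\le\frac32n$. Then (3.13) and (3.8) yield $(C^u)^{-2}<9n\,U_n(t)^2/(2+\delta)^2$, which is (3.12). □

## 4. The Poisson equation

For $\delta=0$, the matrix (3.1) discretizes the one-dimensional Poisson equation. Theorem 3.2 already gives $M^w$ and $M^u$, and it remains to evaluate $C^u$.

In this case (3.10) becomes $\lambda_kL_k=2\sin^2\theta_k$, so $L_k=1+\omega_k$. The symmetry $\omega_{n+1-k}=-\omega_k$ and the normalization $\|q_1\|=1$ show that

$$
\sum_{k=1}^n\lambda_kL_k^2=2\sum_{k=1}^n(1+\omega_k)\sin^2\theta_k=2\sum_{k=1}^n\sin^2\theta_k=n+1.
$$

The equality in (3.13), together with (3.14), now gives

$$
C^u=\left(\frac6{n(n+1)(n+2)}\right)^{1/2}>n^{-3/2},
$$

which is the remaining assertion of [6, Theorem 3.5].

## 5. Conclusions

For the matrices (3.1), the worst-case and unbiased MR quantities in step $n-1$ are determined by the alternating sum and the sum of squares of the Lagrange basis polynomials at the zeros of $U_n$. Comparing values and derivatives at these zeros expresses both sums through $U_{n-1}$. The theorem of Liesen and Tichý follows at once, with exact values in place of estimates. For earlier iteration steps the argument gives only the lower bounds of Remark 3.3.
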